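\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\Ex}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathbf T}
\newcommand{\Q}{\mathbf Q}
\newcommand{\I}{\mathbf I}
\newcommand{\ru}{\overline r}
\newcommand{\rl}{\underline r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\MT}{MT}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\textbf{How Homophily and Link Density Jointly Affect\\ Learning in Sparse Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Golub and Jackson proved that the second eigenvalue of a multi-type random network is close to that of a representative-agent matrix when the least expected degree $d$ is much larger than $\log^2n$. We extend their theorem to $d\ge1+\delta$ with $d\gg\sqrt{1-h}\,\log n$, where $h$ is the least expected share of own-type links. Unless $d\gg\log n$, we assume that types have polynomial size. Bounded degrees are thus allowed when homophily is strong. The representative-agent matrix must then be corrected by effective conductances of Poisson trees. For equal islands, with homophily bounded away from zero and many more than $\log n$ links leaving each island, we obtain the leading constants of the consensus time at accuracy $n^{-2}$ and the mixing time at accuracy $n^{-1}$. Density multiplies both speeds by $1-2/\bar d$, where $\bar d$ is the average degree of the giant component. For consensus to a fixed accuracy among polynomially large islands, the same factor applies whenever $h\to1$, however slowly.

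\smallskip
\noindent Keywords: homophily, sparse random graphs, consensus time, mixing time, effective resistance

\noindent JEL Classification Numbers: D83, D85
\end{abstract}

\section{Introduction}

How quickly does a segregated society reach agreement when each person has only a few friends? Can the answer still be computed from one representative agent per group? And is it still only the share of links between groups that matters, or does the number of friends matter too?

Golub and Jackson (2008, 2012) answered these questions for expected degrees much larger than $\log^2n$. Their representative agent theorem (Theorem 3 of the 2008 paper) approximates the second eigenvalue of the updating matrix $\T$, up to a small additive error, by that of the matrix $\Q$ of expected link shares between types. For equal islands with the share $h$ of own-type links bounded away from one, they deduce the consensus time within a factor $2$ and the mixing time within a factor $3/2$ (their Theorem 2). Density does not enter these bounds.

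Later work lowered the required degree to the order of $\log n$ (Oliveira, 2009; Chung and Radcliffe, 2011). For the Erd\H os--R\'enyi giant component, Hoffman, Kahle and Paquette (2021) reach $(\frac12+\delta)\log n$. For band random graphs above the connectivity threshold, Chakraborty, Luh and Singh (2026) determine the spectral gap with vanishing relative error. At bounded degree, Le, Levina and Vershynin (2017) prove concentration for a regularized matrix, which describes a different updating process. The closest rigorous work we know on the original process is by Hermon, \v Sarkovi\'c and Sousi (2022), following Ben-Hamou (2020). For configuration models with a fixed number of communities and bounded degrees of at least three, they characterize cutoff and find the relaxation time up to constant factors.

We prove a representative agent theorem that reaches bounded degrees and identifies the constant. It requires the least expected degree $d$ to be bounded away from one and to satisfy $d\gg\sqrt{1-h}\,\log n$. Unless $d\gg\log n$, each type must also have at least $n^\delta$ members. The number of types may grow, and their expected degrees may differ without bound. In this range $\Q$ can give the wrong answer, and we replace it by an explicit matrix $\Q^*$.

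To see why, consider a link between two groups that disagree. If its endpoints have few friends, the link pulls their beliefs, and those of their neighbors, toward each other. The disagreement across the link is then smaller than the disagreement between the groups, so less is transmitted. In electrical terms, the link is in series with the two neighborhoods that it joins. When all types have the same expected degree, the resulting loss of speed is the factor $1-2/\bar d$, where $\bar d$ is the average degree of the giant component. Table \ref{tab} shows its size.

\begin{table}[ht]\centering
\caption{The factor by which sparsity lengthens consensus time in Theorem \ref{islands}.}\label{tab}
\medskip
\begin{tabular}{lccccc}\hline
Expected degree $d$&2&4&8&20&$\to\infty$\\
$(1-2/\bar d)^{-1}$&5.92&1.96&1.33&1.11&1\\\hline
\end{tabular}
\end{table}

The expression $1-2/\bar d$ is known as the speed of random walk on a unimodular random tree (Lyons, Pemantle and Peres, 1995; Aldous and Lyons, 2007). For regular graphs with two blocks, it can also be read off as the strong-homophily limit of a nonrigorous replica formula of Kawamoto and Kabashima (2015, equation (48)). To our knowledge, it has not been proved to govern convergence in multi-type random networks, and the correction for unequal degrees is new.

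\subsection*{Conceptual Outline}

Section 2 sets up the model. Section 3 states the results on consensus and mixing times, and Section 4 states the representative agent theorem behind them. The proofs are in the appendix. Their main step adds the links between types one at a time and follows the effective conductances between the representative agents. An isoperimetric estimate then excludes other slow modes.

\section{The Model: Networks and Processes}

\subsection{Multi-Type Random Networks}

A set $N$ of $n$ agents is divided into types $N_1,\dots,N_m$ of sizes $n_1,\dots,n_m$. Distinct agents $i\in N_k$ and $j\in N_\ell$ are linked independently with probability $p_{ij}=P_{k\ell}=P_{\ell k}$. Put
\[
d_k=\sum_\ell n_\ell P_{k\ell},\qquad Q_{k\ell}=\frac{n_\ell P_{k\ell}}{d_k},\qquad V_k=n_kd_k,
\]
and let $d=\min_kd_k$, $h=\min_kQ_{kk}$ and $V=\min_kV_k$. All parameters may depend on $n$. Throughout the paper we fix $\delta\in(0,1)$ and assume
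\begin{equation}\label{standing}
d\ge1+\delta,\qquad\text{and either}\quad d/\log n\to\infty\quad\text{or}\quad\min_kn_k\ge n^\delta.
\end{equation}

In the \emph{islands model} there are $m\ge2$ types of equal size, with $P_{kk}=p_s$ and $P_{k\ell}=p_d$ for $k\ne\ell$. The nontrivial eigenvalues of $\Q$ then all equal the homophily index
\[
\lambda=\frac{p_s-p_d}{p_s+(m-1)p_d},
\]
which Golub and Jackson write as $(H-1)/(m-1)$. Note that $1-h=(1-\lambda)(1-1/m)$.

\subsection{Consensus Time and Mixing Time}

A sparse network has small components that never hear from the rest of society. We therefore work on the set $\G$ of agents whose components have at least $\log^2n$ links. If $d/\log n\to\infty$, then $\G=N$ with high probability.

On $\G$, let $T_{ij}=1/\deg(i)$ when $i$ and $j$ are linked, and $T_{ij}=0$ otherwise. Let $D=\sum_{i\in\G}\deg(i)$, $s_i=\deg(i)/D$ and $\|u\|_s^2=\sum_is_iu_i^2$. Let $\T^\infty$ be the matrix whose rows all equal $s$. Following Golub and Jackson, define
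\begin{align*}
\CT(\eps)&=\sup_{b\in[0,1]^\G}\min\{t:\|\T^tb-\T^\infty b\|_s^2<\eps\},\\
\MT(\eps)&=\max_{i\in\G}\min\{t:\|\T^t(i,\cdot)-s\|_{TV}<\eps\}.
\end{align*}
We abbreviate ``with probability tending to one'' as w.h.p. In such statements, each $o(1)$ is bounded by a deterministic null sequence, uniformly over the types, indices and functions involved.

\section{The Speed of Communication}

\subsection{Linear Updating and the Random Walk}

For $a>1$, let $\theta(a)$ be the positive solution of $\theta=1-e^{-a\theta}$, and set
\[
\mu(a)=\theta(a)(2-\theta(a)),\qquad v(a)=1-\frac{2}{a(2-\theta(a))}.
\]
The giant component of an Erd\H os--R\'enyi graph with mean degree $a$ asymptotically contains a fraction $\theta(a)$ of the agents and a fraction $\mu(a)$ of the links. Its average degree is therefore $a(2-\theta(a))$.

\begin{theorem}\label{islands}
Consider the islands model under \eqref{standing}, with $\lambda\ge\delta$ and $(1-\lambda)V/\log n\to\infty$.
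\begin{itemize}
\item[(i)] Suppose $d/(\sqrt{1-\lambda}\,\log n)\to\infty$, and fix $\gamma>0$. Then w.h.p.\ $\G$ is connected, and both $\CT(\gamma/n^2)$ and $\MT(\gamma/n)$ equal
\[
(1+o(1))\,\frac{\log n}{v(d)\log(1/\lambda)}.
\]
\item[(ii)] Suppose $\lambda\to1$ and $n/m\ge n^\delta$, and fix $\eps\in(0,2/9)$. Then w.h.p.\ $\G$ is connected, and
\[
\CT(\eps)=(1+o(1))\,\frac{\log(\sigma_m/\eps)}{2v(d)\log(1/\lambda)},\qquad\text{where }\sigma_m=\frac{\lfloor m/2\rfloor\lceil m/2\rceil}{m^2}.
\]
\end{itemize}
\end{theorem}

\subsection{Discussion}

The condition on $(1-\lambda)V$ says that the expected number of links leaving an island is much larger than $\log n$. It holds under the hypotheses of Golub and Jackson's Theorem 2, as do \eqref{standing} and the density condition in (i). There $v(d)\to1$, so for $\lambda\ge\delta$ part (i) closes both of their gaps: consensus time attains their upper bound and mixing time attains their lower bound. Some lower bound on $\lambda$ is needed in either theorem, since the formulas vanish as $\lambda\to0$.

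The density condition in (i) has the right order. The obstruction is the presence of long paths of low-degree agents, familiar from Fountoulakis and Reed (2008) and Benjamini, Kozma and Wormald (2014).

\begin{proposition}\label{sharp}
Under the assumptions of Theorem \ref{islands}(ii), suppose $d/(\sqrt{1-\lambda}\,\log n)\to0$. Then w.h.p.\ $\MT(\gamma/n)$ exceeds the expression in Theorem \ref{islands}(i) by a factor tending to infinity.
\end{proposition}

These paths contain few agents, which is why they do not affect part (ii).

\section{Relating Eigenvalues to Homophily and Density}

\subsection{The Conductance of a Link}

Let $R_a$ be the effective resistance from the root to infinity in a Galton--Watson tree with Poisson$(a)$ offspring and unit resistors. It is infinite on extinction and almost surely finite on survival (Lyons, 1990). For independent trees, define
\[
\kappa(a,b)=\Ex\,\frac1{1+R_a+R'_b}.
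\]

\begin{lemma}\label{tree}
The function $\kappa$ is positive and nondecreasing on $(1,\infty)^2$, and $\kappa(a,a)=\mu(a)-2\theta(a)/a=\mu(a)v(a)$.
\end{lemma}

Define the \emph{corrected representative-agent matrix} by
\[
Q^*_{k\ell}=\frac{\kappa(d_k,d_\ell)}{\mu(d_k)}\,Q_{k\ell}\quad(k\ne\ell),\qquad Q^*_{kk}=1-\sum_{\ell\ne k}Q^*_{k\ell}.
\]
It is stochastic, because $\kappa(a,b)\le\theta(a)\le\mu(a)$, and it is reversible with weights $\mu(d_k)V_k$.

\subsection{A Representative Agent Theorem for Sparse Networks}

Let $\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues of $\I-\T$. Let $\alpha_1^*\le\alpha_2^*\le\cdots$ list the $m$ eigenvalues of $\I-\Q^*$ together with $|\G|-m$ ones. Write $x\wedge y=\min(x,y)$.

\begin{theorem}\label{rep}
Consider multi-type random networks satisfying \eqref{standing} and $1-h=o(d^2/\log^2n)$. Let $\tau$ and $\eta$ be positive sequences with $\tau=o(d^2/\log^2n)$ and $\eta V/\log n\to\infty$. Then w.h.p., for all $j$,
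\[
\big|\alpha_j\wedge\tau-\alpha_j^*\wedge\tau\big|\le o(1)\,\big(\alpha_j^*\wedge\tau+\eta\big).
\]
\end{theorem}

Thus $\alpha_j/\alpha_j^*\to1$ whenever $(\log n)/V\ll\alpha_j^*\ll d^2/\log^2n$. If $d/\log n\to\infty$, the correction is negligible and we may take $\tau=2$ and $\eta=1$. This recovers the theorem of Golub and Jackson and its known extension to $d\gg\log n$. In that range the relative bound follows from the sampling argument of Spielman and Srivastava (2011). The substance of Theorem \ref{rep} is the range $d=O(\log n)$.

\begin{corollary}
Assume \eqref{standing} and $1-h=o(d^2/\log^2n)$, with $m\ge2$ and $d_k=d$ for all $k$. Suppose the second largest eigenvalue $\beta$ of $\Q$ is nonnegative and $(1-\beta)V/\log n\to\infty$. Then w.h.p.\ $\alpha_2=(1+o(1))\,v(d)(1-\beta)$.
\end{corollary}

Indeed, here $\I-\Q^*=v(d)(\I-\Q)$ and $1-\beta\le2(1-h)$, so we can take $\tau=4(1-h)$ and $\eta=1-\beta$.

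\section{Concluding Remarks}

Representative agents continue to describe strongly segregated societies in which people have few friends, provided that links between groups are discounted by their effective conductance. The correction needs only one additional statistic per type, its expected degree.

Two cases remain open. We do not treat bounded degrees with $h$ bounded away from one, where links between types are too close together to be discounted one at a time. Nor do we treat types of subpolynomial size when $d=O(\log n)$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aldous, D. and R. Lyons (2007). Processes on unimodular random networks. \emph{Electron. J. Probab.} 12.

Ben-Hamou, A. (2020). A threshold for cutoff in two-community random graphs. \emph{Ann. Appl. Probab.} 30.

Benjamini, I., G. Kozma and N. Wormald (2014). The mixing time of the giant component of a random graph. \emph{Random Structures Algorithms} 45.

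Chakraborty, S., K. Luh and R. P. Singh (2026). Band random graphs: connectivity, geometry, and transport. arXiv:2610.42107.

Chung, F. and M. Radcliffe (2011). On the spectra of general random graphs. \emph{Electron. J. Combin.} 18.

Foster, R. M. (1949). The average impedance of an electrical network. In \emph{Reissner Anniversary Volume}.

Fountoulakis, N. and B. Reed (2008). The evolution of the mixing rate of a simple random walk on the giant component of a random graph. \emph{Random Structures Algorithms} 33.

Golub, B. and M. O. Jackson (2008). How homophily affects learning and diffusion in networks. arXiv:0811.4013, version of February 2009.

Golub, B. and M. O. Jackson (2012). How homophily affects the speed of learning and best-response dynamics. \emph{Quart. J. Econ.} 127.

Hermon, J., A. \v Sarkovi\'c and P. Sousi (2022). Cutoff for random walk on random graphs with a community structure. arXiv:2212.04469.

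Hoffman, C., M. Kahle and E. Paquette (2021). Spectral gaps of random graphs and applications. \emph{Int. Math. Res. Not.}; arXiv:1201.0425.

Kawamoto, T. and Y. Kabashima (2015). Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors. arXiv:1502.06775.

Kyng, R. and S. Sachdeva (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. \emph{FOCS}.

Le, C. M., E. Levina and R. Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.

\L uczak, M. and C. McDiarmid (2001). Bisecting sparse random graphs. \emph{Random Structures Algorithms} 18.

Lyons, R. (1990). Random walks and percolation on trees. \emph{Ann. Probab.} 18.

Lyons, R., R. Pemantle and Y. Peres (1995). Ergodic theory on Galton--Watson trees: speed of random walk and dimension of harmonic measure. \emph{Ergodic Theory Dynam. Systems} 15.

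O'Connell, N. (1998). Some large deviation results for sparse random graphs. \emph{Probab. Theory Related Fields} 110.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

Schild, A. (2017). An almost-linear time algorithm for uniform random spanning tree generation. arXiv:1711.06455.

Spielman, D. and N. Srivastava (2011). Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40.

Trevisan, L. (2012). Max cut and the smallest eigenvalue. \emph{SIAM J. Comput.} 41.

Tropp, J. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16.
\par}

\section{Appendix: Proofs}

\subsection{Background and Notation}

The constants $c,C>0$ may change from line to line and do not depend on $n$ or on the type. We pass to subsequences freely. Write $w_i=d_k$ for $i\in N_k$ and $W=\operatorname{diag}(w_i)$, and let $L$ be the Laplacian of the whole network. For a set $S$, let $\vol(S)$ be its total degree and $\partial S$ the set of links leaving it. For a pair $e=ij$, put $\nabla_eu=u_i-u_j$.

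For $u$ on $\G$ and $\sigma=\pm1$, define
\[
\|u\|^2=\sum_{i\in\G}\deg(i)u_i^2,\qquad\E_\sigma(u)=\sum_{\text{links }ij\text{ in }\G}(u_i-\sigma u_j)^2,\qquad\E=\E_1.
\]
With this norm, $\E_\sigma$ is the quadratic form of $\I-\sigma\T$. We identify $f\in\mathbb R^m$ with the \emph{type function} that equals $f_k$ on $N_k$. Let $\Pi$ be the orthogonal projection onto type functions. The norm and form associated with $\I-\Q^*$ are
\[
\|f\|_*^2=\sum_k\mu(d_k)V_kf_k^2,\qquad\E^*(f)=\sum_{k<\ell}n_kn_\ell P_{k\ell}\,\kappa(d_k,d_\ell)(f_k-f_\ell)^2.
\]
For quadratic forms, $X=o(B)$ means that $|X(f)|\le o(1)B(f)$ for all $f$.

\begin{fact}[Tropp, 2011]\label{freedman}
If $X_t$ are symmetric $r\times r$ martingale differences with operator norm at most $b$, then
\[
\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge x\ \text{ and }\ \Big\|\sum_t\Ex_{t-1}X_t^2\Big\|\le y\Big)\le2r\exp\Big(-\frac{x^2}{2y+2bx/3}\Big).
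\]
\end{fact}

We use two consequences.
\begin{itemize}
\item[(F1)] Let $X$ be a function of independent Bernoulli variables whose means sum to $M$, and suppose that flipping one variable changes $X$ by at most $b$. Then $\mathbb P(|X-\Ex X|\ge x)\le2\exp(-x^2/(2b^2M+2bx/3))$.
\item[(F2)] Let $B$ be a positive definite form in at most $n$ variables. Let $\Delta_t$ be adapted forms with $0\le\Delta_t\le bB$, where $b=o(1/\log n)$. Outside an event of probability $o(1)$, if $\sum_t\Ex_{t-1}\Delta_t\le CB$, then $\sum_t\Delta_t=\sum_t\Ex_{t-1}\Delta_t+o(B)$.
\end{itemize}
For (F1), use the Doob martingale. For (F2), normalize $B$ to the identity, use $\Delta_t^2\le b\Delta_t$, and take $x=(b\log n)^{1/4}$.

\begin{fact}[O'Connell, 1998]\label{giant}
Fix $a>1$ and $\eps>0$. Except with probability exponentially small in $r$, the size of the largest component of $G(r,a/r)$ is within $\eps r$ of $\theta(a)r$.
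\end{fact}

By monotonicity, this also holds when the mean degree tends to $a\in(1,\infty]$, with $\theta(\infty)=1$.

\begin{proof}[Proof of Lemma \ref{tree}]
Positivity holds because $\mathbb P(R_a<\infty)=\theta(a)>0$. Monotonicity follows from Rayleigh's principle. On survival, the branches at the root carry shares of its conductance that sum to one. Let $R,R'$ be independent copies of $R_a$. The Mecke formula for the Poisson family of branches gives
\[
\theta=a\,\Ex\Big[\frac{(1+R')^{-1}}{(1+R')^{-1}+R^{-1}};\,R'<\infty\Big]
=a\theta(1-\theta)+a\,\Ex\Big[\frac R{1+R+R'};\,R,R'<\infty\Big].
\]
By symmetry, the last expectation is $(\theta^2-\kappa(a,a))/2$. Rearranging gives the formula.
\end{proof}

Let $\phi_a(x)=\Ex e^{-xR_a}$, viewed in $\mathcal H=L^2((0,\infty),e^{-x}dx)$, and put $\phi_\infty=1$. Then $\kappa(a,b)=\langle\phi_a,\phi_b\rangle_{\mathcal H}$. Also,
\begin{equation}\label{order}
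0\le\phi\le\psi\quad\Longrightarrow\quad\|\psi-\phi\|_{\mathcal H}^2\le\|\psi\|_{\mathcal H}^2-\|\phi\|_{\mathcal H}^2.
\end{equation}
Since $\phi_a$ increases with $a$, Lemma \ref{tree} shows that $a\mapsto\phi_a$ is continuous on $(1,\infty]$.

\subsection{The Structure of a Strongly Homophilous Network}

In this subsection and the next we assume
\begin{equation}\label{ins}
\begin{gathered}
d\ge1+\delta,\qquad\min_kn_k\ge n^\delta,\qquad\tau\to0,\\
\max\{1-h,\ \eta,\ \log^{-3}n\}\le\tau,\qquad\eta V/\log n\to\infty.
\end{gathered}
\end{equation}
Links within a type are \emph{internal}, and the others are \emph{cross links}. The internal graph of type $k$ is $G(n_k,a_k/n_k)$, where $a_k=d_kQ_{kk}=(1-o(1))d_k$. Its largest component is the \emph{core} $C_k$.

To prove an estimate for all types, it suffices to bound the failure probability by $O(n^{-2})$ at each fixed tolerance, along an arbitrary sequence $k=k(n)$. By compactness, we may assume in doing so that $d_k\to a\in[1+\delta,\infty]$.

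When $a<\infty$ we use the following \emph{local law}. The $\rho$-ball of $i$ consists of the internal links with an endpoint within internal distance $\rho-1$ of $i$. For a fixed finite rooted graph $F$, flipping one link changes the number of agents with $\rho$-ball $F$ by $O_{F,\rho}(1)$. By (F1) and the usual branching approximation of the mean, the frequency of $F$ is within any fixed tolerance of its probability under the Poisson$(a)$ tree, except with probability exponentially small in $n_k$.

Given $\sigma=\pm1$, say that a function $y$ with values in $\{-1,0,1\}$ \emph{violates} a pair $ij$ if $y_i\ne\sigma y_j$. Part (c) below is a signed version of the cut estimate of \L uczak and McDiarmid (2001).

\begin{lemma}\label{types}
Each of the following holds w.h.p.\ for all $k$.
\begin{itemize}
\item[(a)] We have $\vol(N_k)=(1+o(1))V_k$, and $o(V_k)$ cross links meet $N_k$. Every set of $o(n_k)$ agents of type $k$ has volume $o(V_k)$.
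\item[(b)] We have $|C_k|=(\theta(d_k)+o(1))n_k$ and $\vol(C_k)=(\mu(d_k)+o(1))V_k$. Given $K(n)\to\infty$, only $o(n_k)$ agents of $N_k\setminus C_k$ lie in internal components that have at least $K$ links or meet a cross link.
\item[(c)] For fixed $\eps>0$ and a suitable $c_\eps>0$, every $(y,\sigma)$ that violates at least $\eps n_k^2$ pairs in $C_k$ violates at least $c_\eps V_k$ internal links of type $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first two claims follow from (F1). A set of at most $\eps'n_k$ agents meets $\eps V_k$ or more links with probability at most $(e\eps'/\eps)^{\eps V_k}$. For small $\eps'$ this is at most $4^{-n_k}$, and there are at most $2^{n_k}$ sets.

(b) If $a=\infty$, use Fact \ref{giant} and (a). Otherwise fix a large $K'$, and let $Y\supseteq C_k$ consist of the agents whose internal components have at least $K'$ links. In the Poisson tree, the expectation of the root degree on the event of extinction is $a(1-\theta)^2=a(1-\mu)$. So, by the local law and (a), $|Y|/n_k$ and $\vol(Y)/V_k$ are arbitrarily close to $\theta(a)$ and $\mu(a)$ when $K'$ is large. By Fact \ref{giant}, $Y\setminus C_k$ is then an arbitrarily small fraction of $N_k$, and by (a) the same holds for its volume. Finally, the $o(n_k)$ cross links meet components containing only $o(n_k)$ agents of $N_k\setminus Y$.

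(c) If $a=\infty$, use Chernoff's bound and a union bound over the $2\cdot3^{n_k}$ choices of $(y,\sigma)$. Otherwise write the internal graph as a union of independent random graphs $G_1$ and $G_2$, with link probabilities $(a_k-\xi)/n_k$ and at least $\xi/n_k$. For small fixed $\xi>0$, Fact \ref{giant} and (b) show that the largest component of $G_1$ lies in $C_k$ and omits at most $\eps n_k/4$ of its agents.

Split a spanning tree of this component into at most $n_k/K'$ edge-disjoint subtrees, each with between $K'$ and $3K'$ links. This is possible because any tree with at least two links splits into two subtrees, each with at least a third of the links.

Suppose $y$ violates fewer than $c'n_k$ internal links, where $c'(3K'+1)\le\eps/4$. Restrict $y$ to the subtrees with no violated link. These cover all but $\eps n_k/2$ agents of $C_k$, so the restriction violates at least $\eps n_k^2/2$ pairs. On each such subtree, $y$ is determined by $\sigma$ and one value. Hence, given $G_1$, there are at most $2\cdot4^{n_k/K'}$ possibilities for $\sigma$ and the restriction. For each, $G_2$ contains at least $\eps\xi n_k/4$ of the violated pairs, except with probability $e^{-\eps\xi n_k/16}$. Choose $K'$ large enough for a union bound, and then $c'<\eps\xi/4$. No such $y$ remains.
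\end{proof}

Every agent of $\G$ outside the cores is among those counted in (b), with $K=\log n$. Hence
\begin{equation}\label{mass}
|(\G\cap N_k)\setminus C_k|=o(n_k),\qquad\|f\|^2=(1+o(1))\|f\|_*^2
\end{equation}
for all types and type functions. Also, at most $2n_k/A$ agents of type $k$ have degree above $Ad_k$. So for any given $A(n)\to\infty$,
\begin{equation}\label{high}
\vol\{i\in N_k:\deg(i)>Aw_i\}=o(V_k).
\end{equation}
In particular, for uniformly bounded functions $u$ on $\G$,
\begin{equation}\label{convert}
\sum_iw_iu_i^2=o(D)\quad\Longrightarrow\quad\|u\|^2=o(D).
\end{equation}

Put $\Lambda=1+(\log n)/d$. Call $S$ \emph{light} if $|S\cap N_k|\le\eps_0n_k$ for every $k$.

\begin{lemma}\label{small}
If $\eps_0>0$ is a small enough constant, then w.h.p.\ every connected light set $S$ satisfies $\vol(S)\le C\Lambda\max\{|\partial S|,1\}$.
\end{lemma}

\begin{proof}
Write $w(S)=\sum_{i\in S}w_i$. Put $x=1/(1+\delta)$, and choose $\beta>0$ with $(1+\delta)(1-\beta-x)\ge\log(1+\delta)$. For every agent $i$,
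\begin{equation}\label{treesum}
\sum_{\text{trees }F\ni i}e^{-(1-\beta)w(F)}\prod_{e\in F}p_e\le x.
\end{equation}
This follows by induction on the allowed depth of the tree rooted at $i$, because
\[
e^{-(1-\beta)w_i}\prod_{j\ne i}(1+p_{ij}x)\le e^{-(1-\beta-x)w_i}\le x.
\]

Condition on the presence of a given tree spanning a light set $S$. Then $|\partial S|$ is a sum of independent Bernoulli variables with mean at least $(1-\eps_0)w(S)$. For small $\eps_0$ and $c$, Chernoff's bound shows that $|\partial S|\le cw(S)$ has probability at most $e^{-(1-\beta/2)w(S)}$. The probability of more than $3w(S)$ further links inside $S$ is at most $e^{-w(S)}$. By \eqref{treesum}, if $C_1$ is large, then w.h.p.\ neither event occurs for any connected light set with $w(S)\ge C_1\log n$. Such sets satisfy $\vol(S)\le C|\partial S|$.

If $w(S)<C_1\log n$, then $|S|\le C_1\Lambda$, and each pair in $S$ has link probability at most $C_1n^{-\delta}\log n$. The probability of $r$ further links inside $S$ is then at most $n^{-\delta r/2}$. By \eqref{treesum}, the expected number of trees in this case is at most $n^{1+C_1}$. For a large constant $r$, w.h.p.\ all these sets therefore satisfy $\vol(S)\le2(|S|+r)+|\partial S|$.
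\end{proof}

A light component thus has $O(\log n)$ links. So no component of $\G$ is light, and by \eqref{mass} each of them contains a core.

\begin{lemma}\label{poincare}
W.h.p.\ the following hold for all $u$ on $\G$.
\begin{itemize}
\item[(a)] If $f_k$ is a median of $u$ on $C_k$ for each $k$, then $\|u-f\|^2\le C\Lambda^2\E(u-f)$.
\item[(b)] $\|u\|^2\le C\Lambda^2\E_{-1}(u)$.
\item[(c)] Suppose $|u|\le1$. If $\E(u)=o(D)$, then $\|u-\Pi u\|^2=o(D)$. If $\E_{-1}(u)=o(D)$, then $\|u\|^2=o(D)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y$ take values in $\{-1,0,1\}$ and have support $S\subseteq\G$. Suppose either that $\sigma=-1$, or that $\sigma=1$, $y=1_S$ and $S$ contains at most half of each core. Let $J$ be the number of violated links. We claim that
\begin{equation}\label{iso}
\vol(S)\le C\Lambda J.
\end{equation}
Call $k$ heavy if $|S\cap N_k|>\eps_0n_k$. In that case $|S\cap C_k|\ge\eps_0n_k/2$ by \eqref{mass}, so $y$ violates at least $cn_k^2$ pairs in $C_k$. By Lemma \ref{types}, the heavy types have total volume at most $CJ$. Let $S'$ be the part of $S$ in the other types. A link leaving $S'$ is violated or ends in a heavy type, so $|\partial S'|\le CJ$. Each connected piece of $S'$ is light and has nonempty boundary. Lemma \ref{small} now gives \eqref{iso}.

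Next we use Cheeger's argument, in the signed form of Trevisan (2012). Let $z$ be the positive or negative part of $u-f$ with $\sigma=1$, or let $z=u$ with $\sigma=-1$. Apply \eqref{iso} to $y=\sgn(z)1\{z^2>x\}$ and integrate over $x>0$:
\[
\|z\|^2\le C\Lambda\sum_{\text{links }ij}|z_i-\sigma z_j|\,(|z_i|+|z_j|)\le C\Lambda\,\E_\sigma(z)^{1/2}\|z\|.
\]
This proves (b). It also proves (a), since the energies of the two parts of $u-f$ sum to at most $\E(u-f)$.

For (c), apply Lemma \ref{types}(c) to $y=\sgn(u)1\{|u|>x\}$, extended by zero outside $\G$, and integrate over $x\in(0,1)$:
\[
\sum_k\frac{V_k}{n_k^2}\sum_{i<j\in C_k}|u_i-\sigma u_j|\le2\eps\sum_kV_k+\frac2{c_\eps}\sqrt{D\,\E_\sigma(u)}.
\]
As $\eps$ is arbitrary and $\sum_kV_k\le CD$, the left side is $o(D)$. For $\sigma=1$, this gives $\sum_k\sum_{i\in C_k}w_i|u_i-f_k|=o(D)$, where now $f_k$ is the mean of $u$ on $C_k$. For $\sigma=-1$, the same holds with $f=0$, by averaging $2|u_i|\le|u_i+u_j|+|u_j+u_l|+|u_l+u_i|$ over triples. Conclude with \eqref{mass} and \eqref{convert}.
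\end{proof}

\subsection{Effective Conductances between Types}

Choose $\omega\to\infty$ such that $\zeta=\omega\tau\to0$. Let $L_0$ be the Laplacian of the internal links, and define
\[
\ru_i=\big((L_0+\zeta I)^{-1}\big)_{ii},\qquad\rl_i=\max_u\{2u_i-u^\top(L_0+\zeta W)u\}.
\]
The maximum is over functions supported on those agents of $i$'s type who have no cross link. For positive definite $X$ we have
\begin{equation}\label{var}
x^\top X^{-1}x=\max_u\{2x^\top u-u^\top Xu\},
\end{equation}
so $0\le\rl_i\le\ru_i$.

\begin{lemma}\label{resist}
W.h.p., for all $k$ and $\ell$, the averages of $(1+\ru_i+\ru_j)^{-1}$ and of $(1+\rl_i+\rl_j)^{-1}$ over $(i,j)\in N_k\times N_\ell$ both equal $\kappa(d_k,d_\ell)+o(1)$.
\end{lemma}

\begin{proof}
Let $\phi(x)\le\psi(x)$ be the averages of $e^{-x\ru_i}$ and $e^{-x\rl_i}$ over $N_k$, where $d_k\to a$. It suffices to show that both converge to $\phi_a$ in $\mathcal H$. We will prove
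\begin{equation}\label{two}
\|(\psi-\phi_a)_+\|_{\mathcal H}=o(1),\qquad\|\phi\|_{\mathcal H}^2\ge\|\phi_a\|_{\mathcal H}^2-o(1).
\end{equation}
Then \eqref{order}, applied to $\phi\wedge\phi_a$ and $\phi_a$, gives $\phi\to\phi_a$, and $\psi\to\phi_a$ follows. For $a=\infty$ the first claim is trivial. The second then follows from the finite case, because adding internal links increases $\phi$. So assume $a<\infty$.

Fix a radius $\rho$ and a finite family of rooted trees. All but $o(n_k)$ of the agents whose $\rho$-balls belong to the family have no endpoint of a cross link within internal distance $\rho-1$. Indeed, each endpoint excludes a bounded number of them. For the remaining agents, restrict the maximum defining $\rl_i$ to functions supported within that distance. Since $\zeta d_k\to0$, the restricted maximum tends to the resistance from the root to level $\rho$ of the ball, which is infinite if that level is empty. In the Poisson tree, these resistances increase to $R_a$. The first claim follows from the local law on enlarging the family and then $\rho$.

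For the second claim we adapt the identity of Foster (1949). Work within $N_k$, and put $G=(L_0+\zeta I)^{-1}$ and $R(ij)=\ru_i+\ru_j-2G_{ij}$. The sum of $R(e)$ over internal links is $\tr(L_0G)\le\operatorname{rank}L_0$. Thus $\sum_e(1-R(e))$ is at least the number of independent cycles. That number is nonnegative and is at least the number of links of $C_k$ minus $|C_k|$. By Lemmas \ref{tree} and \ref{types},
\[
\Ex\sum_e(1-R(e))\ge\big(a\kappa(a,a)/2-o(1)\big)n_k.
\]
Let $R^-(e)\ge R(e)$ be the same quantity computed without the link $e$. It is independent of whether $e$ is present. When $e$ is present, the Sherman--Morrison formula gives $1-R(e)=(1+R^-(e))^{-1}$. Moreover, $G$ has nonnegative entries and row sums $1/\zeta$. Therefore
\[
\Ex\sum_e(1-R(e))\le\frac{a_k}{n_k}\sum_{i<j}\Ex\frac1{1+R(ij)}\le\frac{a_kn_k}2\Big(\Ex\|\phi\|_{\mathcal H}^2+\frac2{\zeta n_k}\Big).
\]
Hence $\Ex\|\phi\|_{\mathcal H}^2\ge\kappa(a,a)-o(1)$.

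Adding one link weakly lowers every $\ru_i$, and it lowers $\tr G$ by at most $1/\zeta$. So it changes $\|\phi\|_{\mathcal H}^2=n_k^{-2}\sum_{i,j}(1+\ru_i+\ru_j)^{-1}$ by at most $2/(\zeta n_k)$. Since $\zeta^2n_k\gg\log n$, (F1) completes the proof of \eqref{two}.
\end{proof}

Let $U^\circ$ be the set of core agents $i$ with internal degree at least $w_i/\omega$. We claim that
\begin{equation}\label{omit}
\sum_{i\in N_k\setminus U^\circ}(1+\ru_i)^{-1}=o(n_k).
\end{equation}
First, $|C_k\setminus U^\circ|=o(n_k)$. Otherwise, for a small fixed $\eps$, the indicator of $\lceil\eps n_k\rceil$ of these agents would violate at least $\eps^2n_k^2$ pairs in $C_k$ but at most $V_k/\omega$ internal links, contrary to Lemma \ref{types}(c). Second, by \eqref{var}, an agent in an internal component of size $r$ has $\ru_i\ge1/(\zeta r)$. Lemma \ref{types}(b) with $K=\zeta^{-1/2}$ then gives \eqref{omit}.

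For $U=N$ or $U=U^\circ$, put $z_i=\zeta w_i$ on $U$ and $z_i=\zeta$ elsewhere. Let $L_U$ be the Laplacian of the internal links together with the cross links inside $U$. For a type function $f$, define
\[
S_U(f)=\min_{u\in\mathbb R^N}\Big\{u^\top L_Uu+\sum_iz_i(u_i-f_i)^2\Big\}.
\]
This is the energy of the network when each agent $i\in N_k$ is joined, with conductance $z_i$, to a representative held at potential $f_k$. Put $B(f)=\E^*(f)+\eta\|f\|_*^2$.

The next lemma is the main step. Martingale analysis of such Schur complements is an idea from the literature on Laplacian algorithms (Kyng and Sachdeva, 2016; Schild, 2017).

\begin{lemma}\label{glue}
W.h.p., $f^\top Lf\le CB(f)$ for all type functions $f$, and $S_U=\E^*+o(B)$ for both choices of $U$.
\end{lemma}

\begin{proof}
Both $\kappa$ and $\mu$ are bounded below. Hence $\Ex f^\top Lf\le C\E^*(f)$, and
\begin{equation}\label{incr}
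4\max_kf_k^2\le\frac C{\eta V}B(f)=o(1/\log n)\,B(f).
\end{equation}
The first claim follows from (F2).

Condition on the internal links. Every cross pair has $p_e=o(1)$: if $n_k\le n_\ell$, then $n_\ell P_{k\ell}\le\tau d_k\le\tau n_k/(1-\tau)$. Put $q_e=-\log(1-p_e)=(1+o(1))p_e$. Make $J$ independent draws, each selecting the cross pair $e$ with probability $q_e/J$ and otherwise selecting nothing. Link each pair when it is first selected. As $J\to\infty$ with $n$ fixed, the law of the resulting network converges to the required law. Take $J$ so large that the total variation error is at most $1/n$.

Let $L_t$ and $S_t$ be the versions of $L_U$ and $S_U$ after $t$ draws, so that $S_0=0$. Put $Z=\operatorname{diag}(z_i)$ and $G=(L_{t-1}+Z)^{-1}$. Then $S_{t-1}(f)=f^\top(Z-ZGZ)f$, and the minimizer is $u=GZf$. Suppose draw $t$ adds a link $e=ij$ inside $U$. The Sherman--Morrison formula gives
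\[
\Delta_t(f):=S_t(f)-S_{t-1}(f)=\frac{(\nabla_eu)^2}{1+R_e},\qquad R_e=G_{ii}+G_{jj}-2G_{ij}.
\]
Otherwise $\Delta_t=0$. The matrix $GZ$ is stochastic, so $0\le\Delta_t(f)\le4\max_kf_k^2$. Moreover,
\begin{equation}\label{drift}
J\,\Ex_{t-1}\Delta_t(f)=\sideset{}{'}\sum_eq_e\frac{(\nabla_eu)^2}{1+R_e},
\end{equation}
where the sum is over the cross pairs inside $U$ that are not yet linked.

W.h.p.\ the final network satisfies the first claim, Lemma \ref{resist} and \eqref{omit}. By Chernoff's bound, it also has $o(n_kn_\ell)$ links between each pair of distinct types. We estimate the right side of \eqref{drift} on this event, for all $t$ at once.

We have $L_0+\zeta I\preceq L_{t-1}+Z\preceq L+\zeta W$. For a cross pair $e=ij$, this implies
\[
\rl_i+\rl_j\le R_e\le\ru_i+\ru_j.
\]
The upper bound holds because $L_0$ is block diagonal. For the lower bound, insert in \eqref{var} the difference of the maximizers defining $\rl_i$ and $\rl_j$. These are supported in different types and vanish at all endpoints of cross links.

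By Lemma \ref{resist} and \eqref{omit}, the pairs between $N_k$ and $N_\ell$ therefore contribute $(1+o(1))n_kn_\ell P_{k\ell}\kappa(d_k,d_\ell)$ to $\sum'_eq_e/(1+R_e)$. So if $u$ were replaced by $f$, the right side of \eqref{drift} would be $(1+o(1))\E^*(f)$. The replacement is controlled by
\[
\sideset{}{'}\sum_eq_e(\nabla_e(u-f))^2\le3\tau\sum_{i\in U}w_i(u_i-f_i)^2\le\frac3\omega S_{t-1}(f)\le\frac3\omega f^\top Lf=o(B(f)).
\]
By the Cauchy--Schwarz inequality, $J\,\Ex_{t-1}\Delta_t=\E^*+o(B)$ uniformly in $t$. Sum over $t$ and apply (F2) with \eqref{incr}. Fact \ref{freedman} bounds a joint event, so this step involves no conditioning on the final network.
\end{proof}

We record two consequences. Given $u$ on $\G$ and a type function $f$, extend $u$ by $f$ outside $\G$ and use it as a trial function for $S_{U^\circ}(f)$. There is no cost outside $\G$, and $z_i\le\omega\zeta\deg(i)$ on $\G$. Thus
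\begin{equation}\label{lower}
\E^*(f)\le(1+o(1))\big(\E(u)+\omega\zeta\|u-f\|^2\big)+o(\eta)\|f\|^2.
\end{equation}
Conversely, let $\hat f$ be the minimizer for $S_N(f)$, restricted to $\G$. It depends linearly on $f$ and satisfies $|\hat f|\le\max_k|f_k|$ and
\begin{equation}\label{upper}
\E(\hat f)+\zeta\sum_{i\in\G}w_i(\hat f_i-f_i)^2\le(1+o(1))\E^*(f)+o(\eta)\|f\|_*^2.
\end{equation}

\subsection{The Representative Agent Theorem}

\begin{proof}[Proof of Theorem \ref{rep}]
By passing to subsequences, we may assume that either $d/\log n\to\infty$ or $d=O(\log n)$.

\emph{Case 1: $d/\log n\to\infty$.} W.h.p.\ $\deg(i)=(1+o(1))w_i$ for all $i$, and so $\G=N$. Let $\bar L=\Ex L$ and $\bar B(u)=u^\top(\bar L+\eta W)u$. Write $u=f+x$, where $f$ is a type function and $x$ sums to zero on each type. Then
\[
u^\top\bar Lu=f^\top\bar Lf+x^\top Wx,\qquad u^\top Wu=f^\top Wf+x^\top Wx.
\]
Hence $(\nabla_eu)^2\le8\big((\eta V)^{-1}+d^{-1}\big)\bar B(u)$ for every pair $e$, and (F2) gives $L=\bar L+o(\bar B)$. The eigenvalues of $W^{-1}\bar L$ are those of $\I-\Q$ together with $n-m$ ones. Since $\kappa$ and $\mu$ tend to one uniformly, the min--max principle gives $\alpha_j=(1+o(1))\alpha_j^*+o(\eta)$. This implies the claim.

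\emph{Case 2: $d=O(\log n)$.} Increasing $\tau$ or decreasing $\eta$ only strengthens the conclusion. We may therefore assume \eqref{ins} and $\tau\Lambda^2\to0$, and the argument uses nothing else. Take $\omega=(\tau\Lambda^2)^{-1/3}$, so that $\omega\zeta\Lambda^2=1/\omega$.

Given $u$, let $f$ consist of its medians on the cores. Lemma \ref{poincare}(a), the first claim of Lemma \ref{glue}, and \eqref{lower} give
\[
\|u-f\|^2\le C\Lambda^2\big(\E(u)+\E(f)\big)\le C\Lambda^2\big(\E(u)+\omega\zeta\|u-f\|^2+\eta\|f\|^2\big).
\]
Use $\|f\|^2\le2\|u\|^2+2\|u-f\|^2$ and absorb the terms in $\|u-f\|^2$ into the left side. This yields
\begin{equation}\label{close}
\|u-\Pi u\|^2\le\|u-f\|^2\le C\Lambda^2\big(\E(u)+\eta\|u\|^2\big).
\end{equation}

Suppose $\alpha_j\le\tau$, and let $u$ lie in the span of the first $j$ eigenvectors of $\I-\T$. By \eqref{close} and \eqref{mass}, $\|\Pi u\|_*=(1+o(1))\|u\|$. In particular, $\Pi$ is injective on this span. By \eqref{lower} and \eqref{close},
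\[
\E^*(\Pi u)\le(1+o(1))\E(u)+o(\eta)\|u\|^2.
\]
The min--max principle gives $\alpha_j^*\le(1+o(1))\alpha_j+o(\eta)$.

Now suppose $\alpha_j^*\le\tau$, so that $j\le m$. Let $f$ lie in the span of the first $j$ eigenvectors of $\I-\Q^*$. By \eqref{upper}, $\sum_iw_i(\hat f_i-f_i)^2\le(C/\omega)\|f\|_*^2$. Apply the triangle inequality with the weights $\deg(i)\wedge(\sqrt\omega\,w_i)$. By \eqref{mass} and \eqref{high},
\[
\|\hat f\|\ge\big(1-o(1)-C\omega^{-1/4}\big)\|f\|_*.
\]
Together with \eqref{upper} and the min--max principle, this gives $\alpha_j\le(1+o(1))\alpha_j^*+o(\eta)$. The two implications prove the theorem.
\end{proof}

\subsection{Consensus and Mixing Times}

The usual passage from eigenvalues to total variation loses a power of $n$, which would change the constant in the mixing time. The next lemma avoids this loss. Write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

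\begin{lemma}\label{cluster}
Let $Y$ be self-adjoint on $\ell^2(s)$, where $\min_is_i\ge n^{-2}$ and $\|Y\|_\infty\le2$. Suppose that every eigenvalue of $Y$ is within $\xi$ of $0$ or of $\rho$, where $0<\xi\to0$ and $0\le\rho\le1/e$. Then for fixed $\eps\in(0,1/2)$, uniformly in $t$,
\[
\|Y^t\|_\infty\le n^{o(1)}(\rho+\eps)^t.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil\log n/\log(1/\xi)\rceil=o(\log n)$ and $p(x)=(x(x-\rho))^r$. For complex $z$ with $|z|=\rho+\eps$, write
\[
p(z)(z-Y)^{-1}=(p(z)-p(Y))(z-Y)^{-1}+p(Y)(z-Y)^{-1}.
\]
The first term is a polynomial in $Y$. Expanding it shows that its $\|\cdot\|_\infty$ norm is at most $8^r$. The second term has norm at most $2\xi^r/\eps$ on $\ell^2(s)$, so its $\|\cdot\|_\infty$ norm is at most $2n\xi^r/\eps\le2/\eps$. Since $|p(z)|\ge\eps^{2r}$, we obtain $\|(z-Y)^{-1}\|_\infty\le n^{o(1)}$. Now apply Cauchy's formula $Y^t=\frac1{2\pi i}\oint z^t(z-Y)^{-1}dz$ on this circle.
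\end{proof}

In the islands model, put $\alpha=v(d)(1-\lambda)$ and $\eta=1-\lambda$. The matrix $\I-\Q^*$ has the eigenvalue $0$ once and the eigenvalue $\alpha$ with multiplicity $m-1$. We have $c\eta\le\alpha\le1-\delta$. If $d\to\infty$ or $\lambda\to1$, then
\begin{equation}\label{rate}
-\log(1-\alpha)=(1+o(1))\,v(d)\log(1/\lambda).
\end{equation}

\begin{proof}[Proof of Theorem \ref{islands}(i)]
Distinguish the same two cases as in the proof of Theorem \ref{rep}. In Case 1, take $\tau=2$. In Case 2 we have $\lambda\to1$, and we choose $\tau\ge\log^{-3}n$ with $1-\lambda=o(\tau)$ and $\tau\Lambda^2\to0$.

By Theorem \ref{rep}, the eigenvalue $1$ of $\T$ is simple, so $\G$ is connected. The next $m-1$ eigenvalues equal $1-(1+o(1))\alpha$. In Case 1, all remaining eigenvalues are $o(1)$. In Case 2, they have modulus at most $1-\tau/2$, where Lemma \ref{poincare}(b) controls the negative ones.

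Put $t_*=\log n/(-\log(1-\alpha))$. The spectral theorem gives $\CT(\gamma/n^2)\le(1+o(1))t_*$. For every eigenvalue $\beta\ne1$ of $\T$ we have $\|\T^t-\T^\infty\|_\infty\ge|\beta|^t$, so $\MT(\gamma/n)\ge(1-o(1))t_*$.

For the lower bound on consensus time, let $b$ be the indicator of $\lfloor m/2\rfloor$ islands, and let $f=b-\T^\infty b$. Then $\|f\|_s^2\ge1/5$. In Case 1, $\E(f)\le(1-\lambda+o(1))\|f\|^2$. In Case 2, Lemma \ref{glue} gives $\E(f)=o(\tau)\|f\|^2$. In both cases $\E(f)\le(1-\delta/2)\alpha_{m+1}\|f\|^2$. So eigenvectors $2,\dots,m$ carry at least a fraction $\delta/2$ of $\|f\|^2$, and
\[
\|\T^tf\|_s^2\ge(\delta/10)(1-\alpha_m)^{2t}.
\]
Hence $\CT(\gamma/n^2)\ge(1-o(1))t_*$.

For the upper bound on mixing time, let $q=\lceil1/\alpha\rceil$ and $\rho=(1-\alpha)^q\in[c,1/e]$. Lemma \ref{cluster} applies to $Y=\T^q-\T^\infty$, and $Y^t=\T^{qt}-\T^\infty$ for $t\ge1$. Thus
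\[
\MT(\gamma/n)\le(1+o(1))\,\frac{q\log n}{-\log(\rho+\eps)}.
\]
Letting $\eps\downarrow0$ gives $\MT(\gamma/n)\le(1+o(1))t_*$. Finally, apply \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{islands}(ii)]
Take $\tau=\max\{1-\lambda,\log^{-3}n\}$, so that \eqref{ins} holds. We can choose $\omega$ so that
\begin{equation}\label{error}
\omega\zeta\|u-\Pi u\|^2=o(\alpha D)\qquad\text{whenever }|u|\le1\text{ and }\E(u)\le2\alpha D.
\end{equation}
If $\tau=1-\lambda$, this follows from Lemma \ref{poincare}(c) when $\omega$ grows slowly enough. If $\tau=\log^{-3}n$, then $\tau\Lambda^2\to0$, and it follows from \eqref{close} with the choice of $\omega$ made there.

Suppose $\G$ were disconnected. Each of its components contains a core. So some nonzero type function $f$ with $\sum_kf_k=0$ would agree on all cores lying in a common component. Then $S_{U^\circ}(f)=0$, while $\E^*(f)\ge cB(f)$, contrary to Lemma \ref{glue}. Hence $\G$ is connected.

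\emph{Step 1: differences between islands.} Let $f$ be a type function with $|f|\le1$ and $\sum_kf_k=0$. We claim that for $y\in\{1,2\}$,
\begin{equation}\label{resolvent}
\min_u\{\E(u)+y\alpha\|u-f\|^2\}=\frac y{y+1}\,\alpha\|f\|^2+o(\alpha D).
\end{equation}
The analogous minimum over type functions, with $\E^*$ and $\|\cdot\|_*$, equals $\frac y{y+1}\alpha\|f\|_*^2$ and is attained at $g=yf/(y+1)$.

The minimizer $u$ in \eqref{resolvent} satisfies $|u|\le1$ by the maximum principle, and $\E(u)\le2\alpha D$ by comparison with $0$. Apply \eqref{lower} to $u$ and $\Pi u$, and use \eqref{error} and $\|u-f\|\ge\|\Pi u-f\|$. This proves the lower bound. For the upper bound, take $u=\hat g$. By \eqref{upper} and \eqref{convert}, $\E(\hat g)\le\E^*(g)+o(\alpha D)$ and $\|\hat g-g\|^2=o(D)$. This proves \eqref{resolvent}.

Let $\nu$ be the spectral measure of $(\I-\T)/\alpha$ at $f$ in $\ell^2(s)$. The left side of \eqref{resolvent} equals $\alpha D\int\frac{xy}{x+y}\,d\nu(x)$. Hence $\int(x+y)^{-1}d\nu=\|f\|_s^2/(1+y)+o(1)$ for $y=1,2$, and so
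\[
\int\frac{(x-1)^2}{(x+1)(x+2)}\,d\nu=\int\Big(1+\frac4{x+1}-\frac9{x+2}\Big)d\nu=o(1).
\]
Thus $\nu$ has mass $o(1)$ outside any fixed neighborhood of $1$. It follows that $\|\T^tf-(1-\alpha)^tf\|_s=o(1)$, uniformly in $f$ and $t$.

\emph{Step 2: differences within islands.} Let $b\in[0,1]^\G$, $x=b-\Pi b$, $u=\T^{2t}x$ and $u_\pm=(u\pm\T u)/2$. Then $|u_\pm|\le1$. By the spectral theorem, $\E(u_+)$ and $\E_{-1}(u_-)$ are at most $D\max_{|\beta|\le1}(1-\beta^2)\beta^{4t}\le D/t$. If $t\to\infty$, Lemma \ref{poincare}(c) gives $\|u-\Pi u\|_s=o(1)$. Therefore
\[
\|\T^tx\|_s^2=\langle x,u-\Pi u\rangle_s=o(1).
\]

\emph{Step 3.} Write $\Pi b$ as a constant plus a type function $f$ with $\sum_kf_k=0$. Each island has $s$-weight $(1+o(1))/m$. So for $t\to\infty$, uniformly in $b$,
\[
\|\T^tb-\T^\infty b\|_s^2=(1-\alpha)^{2t}\,\frac1m\sum_kf_k^2+o(1).
\]
The largest variance of $m$ numbers in $[0,1]$ is $\sigma_m\ge2/9$, and the indicator of $\lfloor m/2\rfloor$ islands attains it. The left side is nonincreasing in $t$, so \eqref{rate} gives the result.
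\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Set aside a set $X$ containing a small fixed fraction of the first island, so that the rest of the island has internal mean degree at least $1+\delta/2$. Expose the links within the rest. W.h.p.\ they form a component $C'$ with at least $cn_1$ agents.

Let $r=\lfloor c'(\log n)/d\rfloor$, which tends to infinity. Count the paths $x_1,\dots,x_r$ in $X$ such that $x_1$ has exactly one link to $C'$ and no other link meets the path. Their expected number is at least $n_1e^{-Cdr}$, which exceeds $n^{\delta/2}$ for small $c'$. Two distinct such paths must be disjoint. For disjoint candidates, the joint probability is the product of the probabilities times $(1-p_s)^{-r^2}=1+o(1)$. By Chebyshev's inequality, such a path exists w.h.p., and it lies in $\G$.

Put $u(x_i)=i$ and $u=0$ elsewhere. Then $\E(u)=r$ and $\|u-\T^\infty u\|^2\ge r^3/4$. Hence $\alpha_2\le4/r^2=o(1-\lambda)$. The bound $\|\T^t-\T^\infty\|_\infty\ge(1-\alpha_2)^t$ gives $\MT(\gamma/n)\ge c(\log n)/\alpha_2$. Since $v(d)$ is bounded below, the claim follows.
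\end{proof}

\end{document}
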